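# Searching and Sampling with One Tree-based Retriever: Theory and Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree-based retrievers recommend from $N$ items by scoring only a few nodes per level. The Deep Tree-based Retriever (DTR) uses its node scores twice: they guide beam search at inference, and they guide the top-down sampling of negatives in training. Beam search is exact on a max-heap, whereas the sampler is exact on a sum-heap. We ask whether any choice of scores can do both jobs, and measure the cost by the largest importance weight of the sampler. If each node is scored from its own subtree, retrieving the best item with beam width $w$ costs $\Theta\big(N/(w\log(N/w))\big)$ in the worst case. If scores are arbitrary and width $\alpha k$ must retrieve the top $k$ items for every $k$, binary trees have a threshold at $\alpha=2$. The cost is $(1+o(1))N/\log_2N$ at $\alpha=1$, polynomial for every $\alpha<2$, and at most $2$ for $\alpha\ge2$. Sum-heaps, which include autoregressive generative retrievers, have no such threshold. With width $w(k)\ge 2k$, their cost is bounded if and only if $\sum_k1/w(k)$ converges. Finally, we show that smoothing the rectified labels keeps beam search optimal and, on a random tree, makes the required number of negatives independent of $N$.

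## 1 Introduction

A recommender with a large corpus cannot evaluate a neural preference model on every item. Tree-based models avoid this by placing the items at the leaves of a tree and running beam search on learned node scores [2]. The search returns the most probable items if the scores form a *max-heap*, in which each node is scored by the largest item probability below it [3].

The Deep Tree-based Retriever of Liu et al. [1] learns the scores with a softmax loss on each level and adds two components. Label rectification makes the optimal scores a max-heap. Tree-based sampling draws negatives by walking down the tree according to the softmax of each node's children. However, this sampler is exact for a *sum-heap*, in which each node is scored by the total probability below it. Liu et al. reconcile the two components by assuming that, at every node, one child holds almost all of the weight [1, Proposition 5].

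That assumption fails as soon as two siblings are comparable. On the other hand, beam search needs much less than a max-heap, so better labels might remove the conflict. This leads to our question:

*Can the same scores make beam search optimal and keep tree-based sampling accurate? If not, how much wider must the beam be?*

Our contributions are as follows.

- For rules that score a node from its own subtree, we determine the trade-off between beam width and sampling cost up to a constant factor. Their product is $N$ up to a logarithm, even for top-1 retrieval (Theorem 1).
- For arbitrary scores that serve every $k$, we determine the cost of Bayes optimality, including its leading constant. On a $B$-ary tree, the cost drops from polynomial to constant exactly at width $Bk$ (Theorem 2 and Corollary 1).
- For sum-heaps, we show that the unavoidable excess log-loss is governed by $\sum_k 1/w(k)$ (Theorem 3).
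- We propose smoothed rectification, which needs one extra positive per level, and prove that it resolves the conflict on random trees (Theorem 4).

## 2 Related Work

We review work on retrieval first, then sampling techniques, and then the theory closest to ours.

### 2.1 Tree-based Retrieval

TDM [2] introduced the max-heap formulation, and Zhuo et al. [3] defined Bayes optimality under beam search. Hierarchical softmax [4] and generative retrieval rank nodes by total probability. This can make beam search miss the best items [1], [5], and Wu et al. [5] discuss amplifying the relevant items as a remedy. Theorem 3 determines how much amplification is needed. Chen et al. [6] train for a chosen beam width and observe that the resulting models specialize to that width.

### 2.2 Sampling Techniques for Softmax Training

Sampled softmax is a form of importance sampling [7], [8]. Its sample size is controlled by the second moment of the weights [9] and by the divergence of the target from the proposal [10]. Our constructions use two standard devices, defensive mixtures [11] and label smoothing [12]. The idea that maxima over random subsets carry information about sums appears in Ermon et al. [13].

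### 2.3 Theoretical Work

Random descent can sample an unbalanced tree poorly, as has been known since Knuth [14]. Rohatgi et al. [15] show that step-by-step sampling amplifies errors in the guiding values, and that values which are exact for sampling can mislead beam search. Zhu and Lu [16] prove sampling lower bounds for values with a given local error. In these results the scores are prescribed or chosen by an adversary. Here they are chosen as favorably as possible, with full knowledge of the user, and constrained only through retrieval. We know of no earlier lower bound of this kind.

## 3 Preliminaries

### 3.1 Problem Definition and Notation

Unless stated otherwise, the tree is complete and binary, with levels $0,\dots,H$ and $N=2^H$ leaves. A bijection $\pi$ identifies the leaves with the items. A *user* is a strictly positive probability vector $\eta$ on the items. For a node $v$, let $S_v$ and $M_v$ be the sum and the maximum of $\eta$ below $v$.

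Whenever ranks or top-$k$ sets are used, the entries of $\eta$ are distinct. The most probable item has rank 1, and $r(v)$ is the smallest rank below $v$. We write $D(\cdot\|\cdot)$ for KL divergence in nats.

### 3.2 Tree-based Model

For a fixed user, each node has a *score* $s_v>0$, the exponential of the model's output. The softmax distribution on level $j$ is $P^j(v)\propto s_v$. The leaves are *calibrated* if $P^H=\eta$.

**Retrieval.** Beam search of width $w$ starts at the root. On each level it keeps the $w$ highest-scoring children of the current beam, or all of them if there are fewer. All retrieval requirements below must hold however ties are broken.

**Definition 1.** Let $w(k)\ge k$ be integers. Scores are *$w$-optimal* for $\eta$ if, for every $k\le N$, the final beam of width $w(k)$ contains the top $k$ items.

For $w(k)=k$, this is the Bayes optimality for all beam sizes studied in [1] and [3].

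**Sampling.** The sampler starts at the root and moves to a child $v$, whose sibling is $v'$, with probability $s_v/(s_v+s_{v'})$. Let $Q(v)$ be the probability that it visits $v$. Rescaling the scores of one level changes neither retrieval nor sampling.

**The two heaps.** Scores form a sum-heap if each parent's score is the sum of its children's. Then $Q=P^j$ on every level $j$. Ordinary cross-entropy is minimized by the sum-heap $s_v=S_v$. DTR instead labels an ancestor of the observed item as positive only if that item is the most probable one below it. The expected label of $v$ is then $M_v$, so the loss is minimized by $s_v=M_v$.

### 3.3 Sampling Overhead

**Definition 2.** The *overhead* of the scores is
$$\rho=\max\Big\{\max_y\frac{\eta_y}{Q(y)},\ \max_{j}\max_{v\text{ on level }j}\frac{P^j(v)}{Q(v)}\Big\}.$$

Our upper bounds control both terms. Our lower bounds use only the first, so they hold whether or not the leaves are calibrated. Note that $D(\eta\|Q)\le\ln\rho$.

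To relate overhead to training, fix a level, write $P=P^j$, and let $i$ be the positive node. Sample $m$ independent paths, and let $n_v$ of them visit $v$. Sampled softmax, with visits to $i$ discarded, uses the weights
$$G(i)=P(i),\qquad G(v)=\frac{n_vP(v)}{mQ(v)}\quad(v\ne i).$$
Let $\widehat P=G/\sum_vG(v)$. The sampled gradient with respect to the logits is $\widehat P-e_i$, and the true gradient is $P-e_i$. The following bounds are standard (cf. [9], [10]).

**Lemma 1.** *Let $V_j=\sum_vP(v)^2/Q(v)$, so that $V_j\le\rho$. For every set $A$ of nodes on the level with $i\notin A$,*
$$P(A)-mQ(A)\ \le\ \|\mathbb E\widehat P-P\|_1\ \le\ \sqrt{V_j/m}.$$

We call the middle quantity the *gradient bias*. All proofs are in the Appendix.

For example, let one item have probability $1/2$ and let the others share the rest equally. Under $s_v=M_v$, the sampler leaves the favorite item's path with probability $1/N$ per step. Half of the user's mass therefore has sampling probability at most $H/N$, whatever the mapping $\pi$.

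## 4 The Cost of Sharing Scores

The example rules out one choice of scores. We now optimize over three classes: (i) local rules with one beam width (Subsection 4.1), (ii) arbitrary scores (Subsection 4.2), and (iii) sum-heaps (Subsection 4.3). The bounds concern the worst user and hold for every mapping $\pi$.

### 4.1 Local Rules

A *local rule* sets $s_v=f_j(\eta|_v)$. Here $j$ is the level of $v$, $\eta|_v$ is the ordered list of probabilities below $v$, and $f_j$ is an arbitrary positive function. Examples are $S_v$, $M_v$, and all $\ell_p$ norms. A rule is *$w$-safe* if beam search of width $w$ retrieves the most probable item whenever that item is unique.

**Theorem 1.** *Let $w\le N/4$ be a power of two, $n=N/w$, and $h=\log_2n$. Then*
$$\frac{n}{h+1}\ \le\ \inf_{w\text{-safe local rules}}\ \sup_\eta\ \rho\ \le\ \frac{16n}{h}.$$
*Moreover, every $w$-safe local rule with calibrated leaves has a user whose leaf-level gradient bias is at least $1/4$, for every positive item, whenever $m\le n/(8h)$.*

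Thus the beam width times the number of sampled paths must be $\Omega(N/\log N)$. No local rectification can make both quantities polylogarithmic for all users.

### 4.2 Arbitrary Scores

Non-local scores can be tailored to a single $k$. For instance, average $\eta$ with the uniform distribution on the top $k$ items and take the resulting sum-heap. Its overhead is at most 2. Width $2k$ retrieves the top $k$ items, since on each level at most $k$ nodes other than their ancestors reach mass $1/(2k)$. Serving every $k$ is much harder. Define
$$\rho^*_\alpha=\sup_\eta\ \inf\{\rho:\ \text{the scores are $w$-optimal for $\eta$, with } w(k)=\lfloor\alpha k\rfloor\}.$$

**Theorem 2.** *For fixed $\alpha$ and $N\to\infty$, the following hold.*

1. $\rho_1^*=(1+o(1))\,N/\log_2N$.
2. *If $\alpha=1+\varepsilon$ with $0<\varepsilon<1$, there is $\gamma=\gamma(\varepsilon)>0$ with $\gamma\ge1-5\sqrt\varepsilon$ such that*
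$$N^{\gamma-o(1)}\le\rho^*_\alpha\le3N^{1-\sqrt\varepsilon/200}.$$
3. *If $\alpha\ge2$, then $\rho^*_\alpha\le2$.*

*The upper bounds use calibrated leaves. The lower bounds also hold in divergence: some user forces $D(\eta\|Q)\ge(\gamma-o(1))\ln N$, with $\gamma=1$ in case 1.*

Uniform sampling has importance weights at most $N$. Under Bayes optimality, tree-based sampling therefore improves on it by only a logarithmic factor in the worst case. Widening the beam by a fraction $\varepsilon$ saves a factor $N^{\Theta(\sqrt\varepsilon)}$, and doubling it removes the conflict. In general, the threshold is the branching factor.

**Corollary 1.** *On complete $B$-ary trees with $B$ fixed, $\rho^*_\alpha=N^{\Omega(1)}$ for each fixed $1\le\alpha<B$, and $\rho_\alpha^*\le2$ for $\alpha\ge B$.*

The sampler sees only ratios between siblings. A factor shared by all children of a node is therefore free to carry that node's rank. Beam search can use this information once it has room for all $B$ children.

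### 4.3 Sum-heaps

A sum-heap has no such free factor. Its sampler matches its own softmax exactly, but its leaf distribution may have to move away from $\eta$. This is also the situation of an autoregressive retriever that ranks prefixes by probability, for which $D(\eta\|Q)$ is the excess log-loss.

**Theorem 3.** *Let $w$ be nondecreasing with $w(k)\ge2k$, and let $\Lambda=\sum_{k\le N}1/w(k)$. With the infima taken over $w$-optimal sum-heaps,*
$$\frac{\Lambda}{5000}-1\ \le\ \sup_\eta\inf D(\eta\|Q)\ \le\ \sup_\eta\inf\ln\rho\ \le\ 2\Lambda.$$

Both costs thus stay bounded as $N$ grows if and only if $\sum_k1/w(k)<\infty$, a condition analogous to Kraft's inequality. Any linear width forces an excess log-loss of $\Theta(\log N)$. Width of order $k\log k$ forces $\Theta(\log\log N)$, and width of order $k\log^2k$ costs $O(1)$.

Together with Theorem 2, this separates DTR's level-wise softmax from hierarchical softmax. The former admits constant overhead at width $2k$, and the latter admits it at no linear width.

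## 5 Smoothed Rectification

The hard users of Section 4 are aligned with the tree, whereas the example of Subsection 3.3 defeats the max-heap on every tree. A small change to the loss removes this second kind of failure.

### 5.1 The Loss Function

On each internal level $j$, let $v^+$ be the ancestor of the observed item and let $\bar z\in\{0,1\}$ be its rectified label. Draw one node $v^\circ$ uniformly from the level, and use the loss
$$-\bar z\ln P^j(v^+)-\ln P^j(v^\circ).$$
The leaf loss is unchanged. As in the optimality analysis of [1], we assume that $\bar z$ is computed from the true probabilities. The expected loss is then $-\sum_v(M_v+2^{-j})\ln P^j(v)$. By Gibbs' inequality, the minimizing scores are, up to rescaling each level,
$$s_v=M_v+2^{-j}\quad(j<H),\qquad s_y=\eta_y\ \text{ at the leaves}.\tag{1}$$

### 5.2 Theoretical Support

**Theorem 4.** *The scores (1) are Bayes optimal for every beam size, on every tree. There is an absolute constant $C$ such that, for every $N$, every user, and a uniformly random mapping $\pi$,*
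$$\mathbb E_\pi\Big[\max_jV_j\Big]\le C.$$

By Lemma 1, $C/\delta^2$ sampled paths give expected gradient bias at most $\delta$ on every level, with no assumption on $\eta$. By averaging, every population of users has a single tree on which the mean of $\max_jV_j$ is at most $C$. Without smoothing, a constant bias can persist up to $\Omega(N/\log N)$ paths on every tree.

## 6 Conclusion

Beam search and tree-based sampling make conflicting demands on node scores. We determined the cost of this conflict for local rules, located the width at which it vanishes for arbitrary scores, and characterized it for sum-heaps. We also showed that smoothed rectification avoids it on random trees.

The results have several limits. They concern ideal scores, and we report no experiments. The constants in Theorems 3 and 4 are far from optimized, and the scores in Theorem 2(3) have a very large dynamic range. The lower bounds do not apply to a sampler with its own separate scores. Theorem 4 does not cover trees learned from the users. The exact exponent for $1<\alpha<2$ remains open.

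## Appendix: Proofs

### A.1 Auxiliary Facts

**Counting criterion.** Suppose that, for every $k$ and on every level, at most $w(k)$ nodes score at least as high as the lowest-scoring node of rank at most $k$. Then the scores are $w$-optimal, by induction on the level. In particular, scores that strictly decrease with rank on each level are optimal for $w(k)=k$.

**Calibrated leaves.** If the leaves are calibrated and $p$ is the parent of $y$, then
$$\eta_y/Q(y)=S_p/Q(p),\qquad S_p\le2M_p\le2/r(p).\tag{2}$$

**Decoy users.** Choose a set of *live* nodes that contains the root, is closed under taking parents, and gives every live internal node a live child. A non-live child of a live node is a *decoy node*. Choose one item, its *decoy*, below each decoy node. Rank the decoys first, in order of the levels of their nodes, then the live leaves, then all other items.

Let $A$ be the set of live leaves, $U$ the uniform distribution on $A$, and $d$ the number of decoys. For every $\lambda<|A|/(|A|+d)$, some user has this ranking and satisfies $\eta\ge\lambda U$. It is obtained by perturbing the uniform distribution on the first $|A|+d$ items. For this user,
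$$\ln\rho\ge D(U\|Q)+\ln\lambda,\qquad D(\eta\|Q)\ge\lambda D(U\|Q)-\ln2.\tag{3}$$
The first bound follows from $U\le(\rho/\lambda)Q$. For the second, write $\eta=\lambda U+(1-\lambda)U'$. Cross-entropy is linear in $\eta$, and the entropy of this mixture exceeds the average entropy of its components by at most $\ln2$.

### A.2 Proof of Lemma 1

We have $\widehat P(A)=0$ unless some path visits $A$, so $\mathbb E\widehat P(A)\le mQ(A)$. This gives the lower bound.

Let $Z=\sum_vG(v)$. Then $\mathbb EG=P$, $\operatorname{Var}Z\le V_j/m$, and $\|\widehat P-G\|_1=|Z-1|$. Hence $\|\mathbb E\widehat P-P\|_1\le\mathbb E|Z-1|\le\sqrt{V_j/m}$. ∎

### A.3 Proof of Theorem 1

Let $w=2^a$, so that $H=a+h$.

**Lemma 2.** *Fix a $w$-safe local rule. Below a node of level $a$, place a positive vector $x$ with sum $1/w$ and a unique largest entry. On each level $j$ with $a<j<H$, the ancestor of that entry strictly outscores its sibling.*

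*Proof.* Let $x^t$ be obtained by moving mass $t$ from the largest entry to its sibling leaf. Choose $t_0>0$ so that this entry remains uniquely largest for $0\le t<t_0$. Let $c_j(t)$ be the score of its level-$j$ ancestor. The score $z_j$ of that ancestor's sibling does not depend on $t$.

We prove $c_j(t)>z_j$ for all $t\in[0,t_0)$ by induction on $j$. Fix $t<t'<t_0$. Consider the user with $x^t$ below the first node of level $a$ and $x^{t'}$ below the other $w-1$ nodes. Its unique best item lies in the first copy.

The beam contains all of level $a$. By the induction hypothesis, on level $j-1$ it consists of the ancestors of the largest entries of the $w$ copies. The candidates on level $j$ therefore include $w$ siblings of score $z_j$. If $c_j(t)\le z_j$, some tie-breaking loses the best item, which contradicts safety. ∎

**Lower bound.** Fix $L\le h-1$. Below every node of level $a$, place the same vector, built as follows. Take a path $v_a,\dots,v_{a+L}$, and put one decoy below the sibling $d_j$ of each $v_j$ with $j>a$. Give the decoys and all leaves below $v_{a+L}$ nearly equal probabilities, with the decoys largest and decreasing in $j$. Give the other leaves negligible probability.

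Fix $j$, and average each decoy of an earlier level with its sibling leaf. The decoy below $d_j$ becomes the unique largest entry, and the vectors below $d_j$ and $v_j$ do not change. Lemma 2 and locality give $s_{d_j}>s_{v_j}$ for the original user.

Let $A$ be the set of leaves below all $w$ copies of $v_{a+L}$. Then $Q(A)\le2^{-L}$, while $\eta(A)$ is arbitrarily close to $2^{h-L}/(2^{h-L}+L)$. Taking $L=h-1$ gives $\sup_\eta\rho\ge n/(h+1)$.

For the gradient bias, choose $L$ with $h<2^{h-L}\le2h$, so that $L\le h-2$. Then $Q(A)\le2h/n$. Since $(2^{h-L}-1)/(2^{h-L}+L)\ge h/(2h-1)$, we can ensure $\eta(A\setminus\{i\})>1/2$ for every item $i$. Lemma 1 gives the claim.

**Upper bound.** Call $v$ *marked* if $M_v\ge\tau:=4/(wh)$. Let $t_v=\max(S_v,1/w)$ for unmarked nodes, and twice that for marked nodes. For a small $\xi>0$, use
$$s_v=S_v+2^{-j}\ \ (j\le a),\qquad s_v=t_v(1+\xi M_v)\ \ (a<j<H),\qquad s_y=\eta_y.$$

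Nothing is pruned on levels $j\le a$. On later internal levels, an ancestor of the best item strictly outscores every other node with $S_v\le1/w$. Fewer than $w$ nodes of a level have $S_v>1/w$, so the rule is $w$-safe. The perturbation changes $\rho$ by a factor of at most $(1+\xi)^{H+1}$, so we compute with $\xi=0$.

On levels $j\le a$ we have $Q(v)=P^j(v)=(S_v+2^{-j})/2$. Hence $t_v/Q(v)\le4$ on level $a$. A step from $u$ to one of its internal children $c,c'$ multiplies this ratio by
$$g_u=(t_c+t_{c'})/t_u\le2.$$
The scores of level $j$ sum to at least $2^{j-a}$, so $P^j\le4Q$ on internal levels. It remains to bound $S_p/Q(p)$ for $p$ on level $H-1$.

If $p$ is unmarked, then $S_p\le2\tau\le(8/h)t_p$. Thus $S_p/Q(p)\le(8/h)\cdot4\cdot2^{h-1}=16n/h$.

If $p$ is marked, so is each ancestor $u$. When $u$ has an unmarked child or $S_u\ge2/w$, one child has $t_c\le t_u/2$, so $g_u\le3/2$. Suppose $e\ge1$ ancestors satisfy neither condition. The highest of them has mass below $2/w$ and contains $e+1$ items of probability at least $\tau$, so $e+1<h/2$. In every case, at least $h/2$ of the $h-1$ steps have $g_u\le3/2$. Therefore
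$$S_p/Q(p)\le t_p/Q(p)\le 2n(3/4)^{h/2}\le6n/h.\qquad∎$$

### A.4 Proof of Theorem 2 and Corollary 1

**Case 1, lower bound.** Take one live node $v_j$ on each level $j\le L$, and make all descendants of $v_L$ live. On level $j\le L$, the top $j$ items lie below $j$ distinct nodes, which must fill the beam of width $j$. One of them is the sibling of $v_j$. So $v_j$ is a rejected candidate and scores no higher than its sibling. Hence $Q(v_L)\le2^{-L}$ and $D(U\|Q)\ge L\ln2$.

By (3), $L=H$ gives $\rho_1^*\ge N/(H+1)$. The choice $L=H-\lceil2\log_2H\rceil$ allows $\lambda=1-o(1)$ and gives the divergence bound.

**Case 1, upper bound.** Let $\theta=H^{-1/3}$ and $R=H-\lceil H^{2/3}\rceil$. Calibrate the leaves. Give an internal node score $1+\theta$ if its rank is at most $R$, and score $1$ otherwise. An arbitrarily small perturbation makes the scores strictly decreasing in rank, and hence optimal.

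Above the leaves, a path has at most one step of probability below $1/2$, and that step has probability $1/(2+\theta)$. Thus $Q(v)\ge2^{-j}/(1+\theta)$ and $P^j\le(1+\theta)^2Q$ on internal levels.

Let $p$ be on level $H-1$. If $r(p)>R$, then (2) gives $S_p/Q(p)\le(1+\theta)N/R=(1+o(1))N/H$. If $r(p)\le R$, at least $H-R$ siblings along its path have rank above $R$. Each corresponding step has probability at least $(1+\theta/3)/2$. Hence $S_p/Q(p)\le N(1+\theta/3)^{-H^{2/3}}=o(N/H)$.

**Case 2, lower bound.** At a *split level*, both children of each live node are live. At a *decoy level*, exactly one is. Fix integers $b,c\ge1$. Use $\lfloor(H-2\log_2H)/(b+c)\rfloor$ periods, each consisting of $b$ split levels followed by $c$ decoy levels. Let all remaining levels be split levels. This allows $\lambda=1-o(1)$.

Consider the $t$-th decoy level of a period, and let $K$ be its number of live nodes. The number of decoys placed so far is
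$$k\le K\Big(t+\frac{c}{2^b-1}\Big).$$
These decoys lie below $k$ distinct nodes of the level, so the beam of width $\lfloor\alpha k\rfloor$ has at most $\varepsilon k$ other places. A live node that strictly outscores its decoy sibling must take one of them. Each remaining live node is entered with probability at most $1/2$, and contributes at least $(\ln2)/K$ to $D(U\|Q)$ in the chain rule.

Summing over the decoy levels gives $D(U\|Q)\ge(\gamma_{b,c}-o(1))\ln N$, where
$$\gamma_{b,c}=\frac c{b+c}\Big(1-\varepsilon\Big(\frac{c+1}2+\frac c{2^b-1}\Big)\Big).$$
For $c=1$ and large $b$, this is positive. For $b=1$ and $c=\lceil\varepsilon^{-1/2}\rceil$, it is at least $1-5\sqrt\varepsilon$. Take the better choice and apply (3).

**Case 2, upper bound.** Let $L=\lfloor\sqrt\varepsilon H/100\rfloor$ and $R=2^L$. Put $\bar r(v)=\min(r(v),R)$, and call the items of rank below $R$ *heavy*.

*Construction.* Consider a node whose children are internal and have ranks $r_1<r_2$. Call it *close* if $r_2<\min(2r_1,R)$. A close node has *class* $i=\lfloor\log_2r_2\rfloor<L$, and its *designated* child is one holding at least half of its heavy items. Each rank occurs as $r_2$ at most once in the tree, so class $i$ has at most $2^i$ nodes.

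Call a level *crowded* if, for some $i$, it has more than $2^{i+2}L/H$ nodes of class $i$. At most $H/4$ levels are crowded. Independently for each other level and each class $i$, choose $\lfloor\varepsilon2^i/16\rfloor$ of its close nodes uniformly, or all of them if there are fewer. When $2^i\ge16/\varepsilon$, each such node is chosen with probability at least
$$\min\{1,\varepsilon H/(128L)\}\ge\tfrac34\sqrt\varepsilon.$$

*Boost* the designated children of the chosen nodes. Set $s_v=(4/\bar r(v))^{1/6}$ for boosted nodes and $s_v=\bar r(v)^{-1/6}$ for other internal nodes. Break ties among ranks at least $R$ by an arbitrarily small perturbation that favors smaller ranks. Calibrate the leaves.

*Retrieval.* Suppose a node of rank above $k$ scores at least as high as a node of rank at most $k$. Then it is boosted and has rank at most $4k$, so its parent's class satisfies $2^i<8k$. A level has at most $\sum_{2^i<8k}\varepsilon2^i/16\le\varepsilon k$ such nodes. The counting criterion applies.

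*Sampling.* A step from $u$ to an internal child $v$ with sibling $v'$ has probability at least
$$\tfrac12\min\{1,s_v/s_{v'}\}\ \ge\ \tfrac12\big(\bar r(u)/\bar r(v)\big)^{1/6}\,4^{-\mathbf 1[v'\text{ boosted}]/6}.$$
A step from a close node to its non-designated child at least halves the number of heavy items and leaves at least one. So a path has at most $L$ such steps.

Call a step *good* if $s_v\ge2^{1/6}s_{v'}$. A good step has probability at least $1.05/2$. If the path to an internal node $v$ on level $j$ has $g(v)$ good steps, multiplying these bounds gives
$$Q(v)\ge2^{-j}R^{-1/2}\,1.05^{\,g(v)}.\tag{4}$$
On internal levels $P^j\le(4R)^{1/6}2^{-j}$, so $P^j\le2RQ$. If $p$ is on level $H-1$ and $r(p)\ge R/2$, then (2) and (4) give $S_p/Q(p)\le2NR^{-1/2}$.

Now let $r(p)<R/2$. From the $H-1$ steps leading to $p$, discard:

- steps from crowded levels (at most $H/4$);
- steps at which the rank at least doubles (at most $L$);
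- steps from a close node to its non-designated child (at most $L$);
- steps from close nodes whose class has $2^i<16/\varepsilon$ (at most $32/\varepsilon$).

For large $H$, at least $H/2$ steps remain. A remaining step from a node that is not close is always good. One from a close node is good if that node is chosen. The number of steps made good in these two ways is a sum of independent indicators, with mean $\mu\ge\frac38\sqrt\varepsilon H\ge37L$. By the Chernoff bound, it is below $\mu/2$ with probability at most $e^{-\mu/8}<1/R$.

There are fewer than $R/2$ such nodes $p$, so some outcome has $g(p)\ge18L$ for all of them. Since $1.05^{18}>2$, (4) gives $S_p/Q(p)\le NR^{-1/2}$. Altogether, $\rho^*_\alpha\le2NR^{-1/2}\le3N^{1-\sqrt\varepsilon/200}$.

**Case 3.** Let $\nu$ be the average of $\eta$ and the point mass on the best item, and choose $0<\beta<\min_y\nu(y)$. Calibrate the leaves. For an internal node $v$ with parent $p$, set
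$$s_v=\beta^{r(p)}\,\nu(v)/\nu(p)\ \in\ (\beta^{r(p)+1},\beta^{r(p)}].$$
On each internal level, the children of nodes of rank at most $k$ strictly outscore all other nodes. There are at most $2k$ of them, so the counting criterion applies.

On internal levels $Q=\nu$, and the scores sum to at least $\beta$. Hence $P^j(v)/Q(v)\le\beta^{r(p)-1}/\nu(p)$. This is at most $2$ if $r(p)=1$, and at most $1$ otherwise. At the leaves, (2) gives $\eta_y/Q(y)=S_p/\nu(p)\le2$. ∎

**Proof of Corollary 1.** Case 3 applies unchanged with $Bk$ in place of $2k$.

For $\alpha<B$, use periods of $b$ split levels and one decoy level, ending with split levels as before. At a decoy level, each of the $K$ live parents has one decoy child and $B-1$ live children. The number of decoys so far is $k\le K/(1-B^{-b})$.

A parent whose live children all strictly outscore its decoy child uses $B-1$ spare places in the beam. The fraction of such parents is at most
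$$\frac{\alpha-1}{(B-1)(1-B^{-b})},$$
which is below 1 for large $b$. At every other parent, some live child is no more likely than the decoy child. The conditional laws of $U$ and $Q$ there differ by at least $1/(2B)$ in total variation. Pinsker's inequality, $D\ge2\,\mathrm{TV}^2$, and the chain rule give $D(U\|Q)=\Omega(H)$. Apply (3). ∎

### A.5 Proof of Theorem 3

**Upper bound.** Set $T_N=1$. For $k=N,\dots,1$, set $\zeta_k=2T_k/w(k)$ and $T_{k-1}=T_k+\zeta_k$. The sequence $\zeta_k$ is nonincreasing in $k$. Use the sum-heap with leaf scores $\eta_y+\zeta_{r(y)}$.

Every node of rank at most $k$ scores at least $\zeta_k$. The other nodes of a level have total score at most $1+\sum_{i>k}\zeta_i=T_k$, so at most $w(k)/2$ of them reach $\zeta_k$. Since $k+w(k)/2\le w(k)$, the counting criterion applies. Finally, $P^j=Q$ and $Q\ge\eta/T_0$, where $T_0=\prod_k(1+2/w(k))\le e^{2\Lambda}$.

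For the lower bound, normalize the sum-heap so that $s=Q$. We first bound the score needed to enter the beam.

**Lemma 3.** *Suppose a beam of width $w$ contains a set $\mathcal A_0$ on some level. For $1\le i\le t$, let $\mathcal A_i$ be a set of children of nodes in $\mathcal A_{i-1}$, each with $Q\ge\theta2^{-i}$. If $|\mathcal A_t|\ge w$, then every node in the beam $t$ levels later has $Q\ge\theta2^{-t}$.*

*Proof.* We claim that at each depth $i$, either (a) the beam contains $\mathcal A_i$, or (b) it consists of $w$ nodes with $Q\ge\theta2^{-i}$. If (a) holds at depth $i-1$, all nodes of $\mathcal A_i$ are candidates. Either all are kept, or one is pruned and (b) holds. If (b) holds at depth $i-1$, each beam node has a child with at least half its mass, so (b) persists. At depth $t$, (a) implies (b) because $|\mathcal A_t|\ge w$. ∎

**The hard user.** Let $\kappa(x)=|\{k\le N:w(k)\le x\}|$, so that $\kappa(x)\le x/2$. We build a decoy user in stages. A stage starts on a level with $K$ live nodes, called its *roots*, and with $k_0\le K$ decoys already placed. The first stage starts on level 0, with $K=1$ and $k_0=0$. Define
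$$c_i=\max\Big\{0,\Big\lfloor\frac{\kappa(K2^i/8)}K\Big\rfloor-1\Big\},\qquad\beta_t=\sum_{i=1}^t(c_i-c_{i-1})2^{-i}.$$
The $c_i$ are nondecreasing, vanish for $i\le4$, and satisfy $c_i\le2^i/16$. Let $t$ be the first depth with $\beta_t\ge1/16$. Then $\beta_t\le1/8$.

If no such depth fits in the tree, let $t$ be the remaining height, make all descendants of the roots live, and stop. Otherwise the stage is *full*. In a full stage, below each root and at each depth $i\le t$, we create $c_i-c_{i-1}$ decoy nodes. They lie in the root's right subtree and have distinct live parents. This is possible because that subtree has at least $2^{i-1}(1/2-1/16)\ge c_i$ live nodes at depth $i-1$ whenever $i\ge2$. All other children of live nodes are live.

The next stage has $K2^t(1-\beta_t)\ge K(1+c_t)$ roots, so the condition $k_0\le K$ is preserved. In particular, we may take $\lambda=1/3$ in (3). Every root of a stage has the same number of live leaves below it, so $U$ is uniform on the roots.

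**Each full stage contributes at least $1/128$ to $D(U\|Q)$.** For a root $u$, let $D_u$ be the divergence between the conditional laws of its depth-$t$ descendant under $U$ and under $Q$. By the chain rule, the stage contributes the average of $D_u$. Call $u$ *costly* if $D_u>1/32$. Suppose, for a contradiction, that fewer than $K/4$ roots are costly.

Let $u$ be a root that is not costly. A node $v$ at depth $i$ in its left subtree has $U(v|u)\ge2^{-i}$. Call $v$ *thin* if $Q(v|u)<2^{-i-1}$, and let $Z$ be the event that the path meets a thin node by depth $t$. Summing over the highest thin nodes gives $Q(Z|u)\le U(Z|u)/2$. Pinsker's inequality then gives $U(Z|u)\le2\sqrt{D_u/2}\le1/4$. Hence, at each depth $1\le i\le t$, at least $2^i/4$ nodes of the left subtree are *clean*, meaning that neither they nor their ancestors are thin.

Let $\theta$ be the $\lceil K/4\rceil$-th smallest value of $Q$ on the roots. Let $\mathcal A_0$ be the set of roots that have $Q\ge\theta$ and are not costly, so that $|\mathcal A_0|\ge K/2$. Let $\mathcal A_i$ be the set of their clean descendants at depth $i$. Then $|\mathcal A_i|\ge K2^i/8$, and $Q\ge\theta2^{-i-1}$ on $\mathcal A_i$.

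Consider a depth $i$ that has decoy nodes, and put $k=k_0+Kc_i$. Then $k\le\kappa(K2^i/8)$, so $w(k)\le|\mathcal A_i|$. Every root and every decoy node at depth $i$ contains an item of rank at most $k$, and so belongs to the beam of width $w(k)$. By Lemma 3, each of these decoy nodes has $Q\ge\theta2^{-i-1}$.

At least $K/4$ roots have $Q(u)\le\theta$. Below each of them, the decoy nodes of the stage have conditional probability at least $\beta_t/2\ge1/32$ under $Q$, and zero under $U$. Thus $D_u\ge-\ln(1-1/32)>1/32$ for all these roots, a contradiction.

**The number of full stages.** In every stage, including the last, $\sum_{i\le t}c_i2^{-i}\le2\beta_t\le1/4$. Also,
$$\sum_{k:\ K<w(k)\le K2^t}\frac1{w(k)}\ \le\ \sum_{i=1}^t\frac{\kappa(K2^i)}{K2^{i-1}}.$$
Each term on the right is at most 1. For $i\le t-3$ we have $\kappa(K2^i)\le K(c_{i+3}+2)$, so these terms total at most $16\cdot\frac14+4=8$. The whole sum is therefore at most 11.

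Let $J$ be the number of full stages. The intervals $(K,K2^t]$ cover $(1,|A|]$, and $|A|\ge(7/8)^JN$. The indices with $w(k)>|A|$ contribute to $\Lambda$ at most
$$\sum_{k\le N}\frac1{\max(k,|A|)}\le1+\ln\frac N{|A|}\le1+\frac J7.$$
Hence $\Lambda\le12(J+1)$. By (3),
$$D(\eta\|Q)\ge J/384-\ln2\ge\Lambda/5000-1.\qquad∎$$

### A.6 Proof of Theorem 4

The scores (1) strictly decrease with rank on each level, which gives Bayes optimality.

**Reduction to one path.** For an internal node $p$, let $\mu_p$ be the smaller of its children's maxima. Define
$$W(y)=\prod_{p\text{ above }y}(1+\mu_p/s_p).$$
If the children of $p$ are internal, their scores sum to $s_p+\mu_p$. So for internal $v$,
$$Q(v)=\frac{s_v}{s_{\rm root}}\prod_{p\text{ above }v}(1+\mu_p/s_p)^{-1}.$$

Each internal level has total score at least $s_{\rm root}\in[1,2]$. Hence $P^j(v)/Q(v)\le W(y)$ for every $y$ below $v$. At the leaves, (2) and $S_p\le s_p+\mu_p$ give $\eta_y/Q(y)\le2W(y)$. Since $P^j(v)\le\sum_{y\text{ below }v}(\eta_y+1/N)$ on every level,
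$$\max_jV_j\le2\sum_y(\eta_y+1/N)\,W(y).$$
It suffices to bound $\mathbb E_\pi W(y)$ by an absolute constant for each item $y$.

**Revealing the tree.** Condition on the leaf of $y$. At its ancestor on level $l$, let $R_l$ be the maximum of $\eta$ in the child containing $y$, and let $Y_l$ be the maximum in the other child. Then $R_{H-1}=\eta_y$ and $R_{l-1}=\max(R_l,Y_l)$. With $a_l=2^lY_l$ and $b_l=2^lR_l$,
$$W(y)=\prod_{l=0}^{H-1}F_l,\qquad F_l=1+\frac{\min(a_l,b_l)}{1+\max(a_l,b_l)},\qquad b_{l-1}=\frac{\max(a_l,b_l)}2.$$

Reveal the side subtrees from the bottom up, and write $\mathbb E_l$ for expectation just before $Y_l$ is revealed. That subtree receives $N2^{-l-1}$ items, drawn uniformly from at least $N/2$ remaining items. Each item is therefore its maximizer with probability at most $2^{-l}$. Writing $\eta_{(i)}$ for the $i$-th largest probability, we obtain
$$\mathbb E_lY_l\le2^{-l},\qquad\mathbb E_l\sqrt{a_l}\le\sigma_l:=2^{-l/2}\sum_{i\le2^l}\sqrt{\eta_{(i)}}.\tag{5}$$

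Next we use a dyadic form of Hardy's inequality. Let $\omega_i$ be the total probability of the ranks in $(2^{i-1},2^i]$. Cauchy–Schwarz gives $\sigma_l\le\sum_{i=0}^l2^{-(l-i)/2}\sqrt{\omega_i}$. Since $\sum_i\omega_i=1$, Young's convolution inequality gives $\|\sigma\|_2\le c:=2+\sqrt2$. Define $\Gamma_{-1}=0$ and $\Gamma_l=\sigma_l+\Gamma_{l-1}/\sqrt2$. The same inequality gives $\|\Gamma\|_2\le c^2$.

**Levels near the root.** The formula for $F_l$ implies
$$F_l\le1+\sqrt{a_lb_l},\qquad F_l\sqrt{b_{l-1}}\le(\sqrt{a_l}+\sqrt{b_l})/\sqrt2.$$
Together with (5), these give
$$\mathbb E_l\big[F_l(1+\Gamma_{l-1}\sqrt{b_{l-1}})\big]\le1+\Gamma_{l-1}\sigma_l+\Gamma_l\sqrt{b_l}\le e^{\Gamma_{l-1}\sigma_l}(1+\Gamma_l\sqrt{b_l}).$$

Let $\ell$ be the largest $l\le H-1$ with $2^l\eta_y\le1$. Then $\max(1,\sqrt{b_\ell})\le R_\ell/\eta_y$. Iterating the last display and using $\sum_l\Gamma_{l-1}\sigma_l\le c^3$ yields
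$$\mathbb E_\ell\prod_{l\le\ell}F_l\ \le\ e^{c^3}(1+c^2)\,\frac{R_\ell}{\eta_y}.\tag{6}$$

**The remaining levels.** For every $l$,
$$F_lR_{l-1}\le R_l+Y_l\le R_l(1+Y_l/\eta_y).$$
Multiplying over $l>\ell$ and applying (5),
$$\mathbb E\Big[\frac{R_\ell}{\eta_y}\prod_{\ell<l<H}F_l\Big]\le\prod_{\ell<l<H}\Big(1+\frac{2^{-l}}{\eta_y}\Big)\le e^2.$$
The last step holds because either the product is empty or $2^{-\ell-1}<\eta_y$. Combining this with (6) gives $\mathbb E_\pi W(y)\le e^{c^3+2}(1+c^2)$. ∎
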